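# A Short Proof of the Characterization and Calibration of Soft-Dice

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the theorem of Nordström, Hult, Maki and Löfman that describes all minimizers of the soft-Dice loss under noisy labels. The proof writes the excess loss of a soft segmentation as a weighted distance to one thresholded segmentation. Their calibration theorem follows from the same identity, with an explicit rate and without its compactness assumption. Their sharp volume bound follows from a comparison with the segmentation that labels everything as foreground.

## 1. Introduction

Medical segmentation models are commonly trained with the soft-Dice loss, thresholded, and then evaluated with the Dice metric. Since annotators disagree, the training target is naturally described by a probability of foreground at each site. It is then not obvious which predictions the loss favours, how large they are, or whether a nearly optimal loss gives a nearly optimal score.

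Nordström, Hult, Maki and Löfman [9] answered all three questions. Their main theorem says that the minimizers are obtained by thresholding the foreground probabilities at half of the best possible Dice score, with arbitrary values allowed at ties. From it they derived sharp volume bounds and a calibration theorem. Their proofs combine an analysis of quantile functions from [8] with a decomposition into level sets and a compactness argument.

In this paper these tools are shown to be unnecessary. Once its denominator is cleared, the gap to the best Dice score is an affine function of the prediction. This function can be minimized site by site, and its minimum is zero by the definition of the best score. These two observations prove the characterization.

**Contributions:** The three theorems of [9] are proved at full strength from elementary properties of the integral, without invoking any earlier result. Calibration is extended from relatively compact sequences to all sequences, and is shown to hold uniformly in the labels.

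## 2. Related work

The volume bias of soft-Dice was studied in [1], and its calibration to Dice was proposed in [7]. The hard segmentations that maximize Dice were characterized in [8]. That proof solves the problem at each fixed volume by a quantile transform and then studies the sign of a derivative in the volume. It also yields the sharp volume bounds, and the extremal example used below is taken from it.

In [9], these results were transferred to soft segmentations by averaging over level sets and analysing the case of equality. Calibration was then proved using continuity of the loss, the extreme value theorem, and $L_1$-convergence to the set of minimizers. The elementary estimate (7) for the effect of thresholding is also used there, in integrated form.

In binary classification, Dice corresponds to the $\mathrm F_1$ score, whose optimal threshold was identified in [11, 6]. Clearing the denominator of a ratio at its optimal value is a classical device in fractional programming [4]. It was applied to $\mathrm F_1$ and related metrics in [10, 5], where the argument starts from a maximizer. Minimizing site by site is the usual argument for the Bayes classifier [3].

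The closest result is due to Chzhen [2, Theorem 1 and Lemma 1], who proved identity (2) below for binary predictions. That proof has three steps. It constructs the threshold as the root of an auxiliary equation, computes the score of the resulting classifier, and expands the difference of two ratios to solve for the excess score.

Thus neither the linearization nor the binary identity is new. The simplification lies in working directly at the supremum, which requires no root and no previously known maximizer, and which treats hard and soft predictions together. Keeping the weight in the identity then removes the topological part of the calibration proof.

## 3. Preliminaries

### 3.1. Notation

The setting is that of [9]. The image domain is $\Omega=[0,1]^n$ with Lebesgue measure $\lambda$. The measurable functions $\Omega\to[0,1]$ form the set $\mathcal M$, and those with values in $\{0,1\}$ form the subset $\mathcal S$. Foreground probabilities are denoted by $m\in\mathcal M$, soft segmentations by $c\in\mathcal M$, and hard segmentations by $s\in\mathcal S$. The volume of $c$ is $\|c\|_1=\int_\Omega c\,d\lambda$. The indicator of a set $A$ is $I_A$, so $I_{[a,1]}\circ c$ is $c$ thresholded at $a$.

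### 3.2. Dice and soft-Dice

**Definition 1.** For $m,c\in\mathcal M$, let

$$
\mathrm D_m(c)\doteq\frac{2\int_\Omega cm\,d\lambda}{\|c\|_1+\|m\|_1},
\qquad
\mathrm{SD}_m(c)\doteq1-\mathrm D_m(c).
$$

Dice is the restriction of $\mathrm D_m$ to $\mathcal S$, and soft-Dice is $\mathrm{SD}_m$.

As in the proofs of [9], $0/0$ is read as $0$. Since $2cm\le c+m$, all values of $\mathrm D_m$ lie in $[0,1]$.

### 3.3. Problem description

The task is to relate the set $\mathcal M_m^*$ of minimizers of $\mathrm{SD}_m$ over $\mathcal M$ to the maximization of Dice over $\mathcal S$. Put

$$
t\doteq\tfrac12\sup_{s\in\mathcal S}\mathrm D_m(s),
\qquad
s^*\doteq I_{[t,1]}\circ m,
\qquad
R(c)\doteq2t-\mathrm D_m(c).
\tag{1}
$$

All three depend on $m$. By definition, the gap $R$ is nonnegative on $\mathcal S$ and has infimum zero there. It is not assumed that this infimum is attained, or that $R$ is nonnegative on $\mathcal M$.

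## 4. Main results

The theorems are numbered as in [9], and complete proofs are given in Appendix A.

**Theorem 1.** *Let $m\in\mathcal M$. The minimum of $\mathrm{SD}_m$ over $\mathcal M$ is $1-2t$, and $c\in\mathcal M$ attains it if and only if, for $\lambda$-a.e. $\omega$,*

$$
c(\omega)\in
\begin{cases}
\{0\}&\text{if } m(\omega)<t,\\
[0,1]&\text{if } m(\omega)=t,\\
\{1\}&\text{if } m(\omega)>t.
\end{cases}
$$

Theorem 1 is read off from the identity

$$
\frac{\|c\|_1+\|m\|_1}{2}\,R(c)=\int_\Omega|m-t|\,|c-s^*|\,d\lambda,
\qquad c\in\mathcal M.
\tag{2}
$$

In words, a deviation from $s^*$ at a site is charged in proportion to the distance between the foreground probability and the threshold.

**Theorem 2.** *Let $m\in\mathcal M$. Every $c\in\mathcal M_m^*$ satisfies*

$$
\|m\|_1^2\le\|c\|_1\le1.
$$

*For each $v\in(0,1]$ there is an $m\in\mathcal M$ with $\|m\|_1=v$ for which both bounds are attained in $\mathcal M_m^*$.*

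The proof of Theorem 2 does not use the characterization. The lower bound holds for every prediction that scores at least as well as the constant $1$.

**Theorem 3.** *Let $m\in\mathcal M$ and $a\in(0,1)$. For every sequence $(c_l)$ in $\mathcal M$,*

$$
\mathrm{SD}_m(c_l)\to\inf_{c\in\mathcal M}\mathrm{SD}_m(c)
\quad\Longrightarrow\quad
\mathrm D_m(I_{[a,1]}\circ c_l)\to\sup_{s\in\mathcal S}\mathrm D_m(s).
$$

*More precisely, if $\|m\|_1>0$ and $\kappa\doteq\min\{a,1-a\}$, then*

$$
0\le R(I_{[a,1]}\circ c)\le\frac{2}{\kappa\|m\|_1}\,R(c),
\qquad c\in\mathcal M.
\tag{3}
$$

By Theorem 1, $R(c)=\mathrm{SD}_m(c)-\inf\mathrm{SD}_m$. Inequality (3) therefore bounds the Dice gap after thresholding by the excess loss before thresholding. In [9], the implication is proved for sequences that are relatively compact in $L_1$, and no rate is given.

## 5. Implications

By Theorem 1, the maximizers of Dice are exactly the elements of $\mathcal M_m^*\cap\mathcal S$. The two extremal minimizers in the proof of Theorem 2 are also binary. Hence the characterization and sharp volume bounds for Dice in [8], which are inputs to the proofs in [9], are obtained here as consequences.

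The constant in (3) grows as the target structure shrinks. This dependence can be removed at the cost of a square root.

**Corollary 1.** *For all $m,c\in\mathcal M$ and $a\in(0,1)$, with $\kappa=\min\{a,1-a\}$,*

$$
R(I_{[a,1]}\circ c)\le\sqrt{(1+2/\kappa)\,R(c)}.
$$

*No exponent larger than $1/2$ is possible with a constant depending only on $a$.*

For the usual threshold $a=1/2$, an excess loss of $\varepsilon$ thus costs at most $\sqrt{5\varepsilon}$ in Dice, whatever the labels are.

## 6. Conclusion

The characterization and calibration of soft-Dice have been derived from one identity, and the volume bound from one comparison. The proofs need no quantile functions, level-set decomposition, auxiliary threshold equation or compactness.

**Limitations:** (1) As in [9], the results concern Dice with soft labels rather than expected Dice, and optimality is over all measurable predictions. (2) The proofs apply on any probability space, including a voxel grid, except that the example for Theorem 2 needs a set of measure exactly $v^2$.

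## Appendix A. Proofs

Write $v=\|m\|_1$. If $v=0$, then $\mathrm D_m$ and $R$ vanish identically, $m=t=0$ a.e., and every $c$ is a minimizer. All assertions about such an $m$ are then immediate, so assume $v>0$.

### A.1. Proof of Theorem 1

Clear the denominator of $R$ by setting

$$
G(c)\doteq\frac{\|c\|_1+v}{2}\,R(c)=tv+\int_\Omega(t-m)\,c\,d\lambda,
\qquad c\in\mathcal M.
\tag{4}
$$

The factors $t-m$ and $c-s^*$ are both nonnegative where $m<t$, and both nonpositive where $m\ge t$. Therefore

$$
G(c)-G(s^*)=\int_\Omega(t-m)(c-s^*)\,d\lambda=\int_\Omega|m-t|\,|c-s^*|\,d\lambda\ \ge\ 0.
\tag{5}
$$

On $\mathcal S$ the gap $R$ is nonnegative, and the factor multiplying it in (4) lies in $(0,1]$. Together with (5), this gives

$$
0\le G(s^*)\le G(s)\le R(s),\qquad s\in\mathcal S.
\tag{6}
$$

Since $\inf_{\mathcal S}R=0$, it follows that $G(s^*)=0$, and (5) becomes identity (2).

By (2), $R(c)\ge0$ for every $c\in\mathcal M$, with equality if and only if $c=s^*$ a.e. on $\{m\ne t\}$. As $\mathrm{SD}_m=1-2t+R$, this is the theorem. ∎

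### A.2. Proof of Theorem 2

**Part 1, bounds.** The upper bound holds because $c\le1$. A minimizer $c$ scores at least as well as the constant $1$, and $m\le1$, so

$$
\frac{2v}{1+v}=\mathrm D_m(1)\le\mathrm D_m(c)\le\frac{2\|c\|_1}{\|c\|_1+v}.
$$

Cross-multiplying the outer terms gives $v^2\le\|c\|_1$.

**Part 2, sharpness.** Given $v\in(0,1]$, take $A\subseteq\Omega$ of measure $v^2$. Following [8], set

$$
\tau=\frac{v}{1+v},\qquad m=\tau+(1-\tau)I_A.
$$

Since $(1-\tau)v^2=\tau v$, the volume of $m$ is $\tau+\tau v=v$. For every $c\in\mathcal M$,

$$
\int_\Omega cm\,d\lambda=\tau\|c\|_1+(1-\tau)\int_Ac\,d\lambda\le\tau(\|c\|_1+v),
$$

with equality when $c=1$ on $A$. Thus $\mathrm D_m\le2\tau$, with equality at $I_A$ and at the constant $1$. These two minimizers of $\mathrm{SD}_m$ have volumes $v^2$ and $1$. ∎

### A.3. Proof of Theorem 3

Let $s=I_{[a,1]}\circ c$. At a site where $s\ne s^*$, either $s^*=0$ and $c\ge a$, or $s^*=1$ and $c<a$. Hence, at every site,

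$$
\kappa\,|s-s^*|\le|c-s^*|.
\tag{7}
$$

Multiply by $|m-t|$ and integrate. By (2), the result is $\kappa G(s)\le G(c)$. The factor in (4) lies in $[v/2,1]$, so

$$
0\le\frac{\kappa v}{2}\,R(s)\le\kappa\,G(s)\le G(c)\le R(c).
\tag{8}
$$

This proves (3). If $\mathrm{SD}_m(c_l)$ tends to its infimum, then $R(c_l)\to0$ by Theorem 1, and (3) gives $R(I_{[a,1]}\circ c_l)\to0$. ∎

### A.4. Proof of Corollary 1

**Part 1, bound.** Let $s=I_{[a,1]}\circ c$. Multiplying (8) by $\mathrm D_m(c)$ gives

$$
\frac{\kappa v}{2}\,R(s)\,\mathrm D_m(c)\le G(c)\,\mathrm D_m(c)=R(c)\int_\Omega cm\,d\lambda\le v\,R(c).
$$

Also $R(s)\le2t=\mathrm D_m(c)+R(c)$ and $R(s)\le1$. Therefore

$$
R(s)^2\le R(s)\,\mathrm D_m(c)+R(s)\,R(c)\le(2/\kappa+1)\,R(c).
$$

**Part 2, exponent.** Take the constant functions $m=v\in(0,1]$ and $c=b$, where $b=a/2$. A prediction of volume $u$ has score $2uv/(u+v)$, which increases with $u$, so $2t=2v/(1+v)$. Thresholding $c$ gives $s=0$, and

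$$
R(s)=\frac{2v}{1+v}\ge v,
\qquad
0<R(c)=\frac{2v^2(1-b)}{(1+v)(b+v)}\le\frac{4v^2}{a}.
$$

For any $p>1/2$, the ratio $R(s)/R(c)^p$ is therefore unbounded as $v\to0$. ∎

## References

[1] J. Bertels, D. Robben, D. Vandermeulen and P. Suetens. Theoretical analysis and experimental validation of volume bias of soft Dice optimized segmentation maps in the context of inherent uncertainty. *Medical Image Analysis*, 67:101833, 2021.

[2] E. Chzhen. Optimal rates for F-score binary classification. arXiv:1905.04039, 2019.

[3] L. Devroye, L. Györfi and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

[4] W. Dinkelbach. On nonlinear fractional programming. *Management Science*, 13(7):492–498, 1967.

[5] W. Kotłowski and K. Dembczyński. Surrogate regret bounds for generalized classification performance metrics. *Machine Learning*, 106, 2017. arXiv:1504.07272.

[6] Z. C. Lipton, C. Elkan and B. Narayanaswamy. Optimal thresholding of classifiers to maximize F1 measure. In *ECML PKDD*, pages 225–239, 2014.

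[7] M. Nordström, H. Bao, F. Löfman, H. Hult, A. Maki and M. Sugiyama. Calibrated surrogate maximization of Dice. In *MICCAI*, pages 269–278, 2020.

[8] M. Nordström, H. Hult, F. Löfman and J. Söderberg. On image segmentation with noisy labels: Characterization and volume properties of the optimal solutions to Accuracy and Dice. *Advances in Neural Information Processing Systems*, 35:34321–34333, 2022.

[9] M. Nordström, H. Hult, A. Maki and F. Löfman. Noisy image segmentation with soft-Dice. arXiv:2304.00801, 2023.

[10] S. A. Puthiya Parambath, N. Usunier and Y. Grandvalet. Optimizing F-measures by cost-sensitive classification. *Advances in Neural Information Processing Systems*, 27, 2014.

[11] M.-J. Zhao, N. Edakunni, A. Pocock and G. Brown. Beyond Fano's inequality: Bounds on the optimal F-score, BER, and cost-sensitive risk and their implications. *Journal of Machine Learning Research*, 14:1033–1090, 2013.
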